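# Inexact accelerated proximal gradient methods with nonmonotone metrics: a tight square-summability condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Sun and Toh proved that the accelerated proximal gradient (APG) method keeps its $O(1/k^2)$ rate under inexact subproblem solutions, provided that the operators $\mathcal H_k$ in the proximal terms are nonincreasing. Later work allows summable increases. We show that the same algorithm keeps this rate when $\mathcal H_k$ deviates from such a sequence by *square-summable* amounts $\zeta_k$, measured only along the steps taken. We assume that the operators are bounded and uniformly positive definite, and that the quadratic models majorize the smooth term. The deviations enter our bound through a factor $C\exp(C\sum\zeta_k^2)$. For every sequence of deviation bounds in $[0,1/2]$, we prove a worst-case lower bound of the same form. The result covers regularized BFGS updates when the smooth term is a convex quadratic. For solvable linearly constrained convex semidefinite programs, we also show that the primal Slater condition makes the boundedness assumptions of Jiang, Sun and Toh unnecessary.

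**Keywords:** Inexact accelerated proximal gradient method, Variable metric, Quasi-Newton update, Convex semidefinite programming

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the trace inner product, and $\mathcal S^n_+$ for the positive semidefinite cone. Our starting point is the semidefinite program (SDP)

$$(P)\qquad \min\{f(x) : \mathcal A(x)=b,\ x\succeq0\},$$

where $f$ is convex with a Lipschitz continuous gradient and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear and surjective. The main example is the convex quadratic SDP, in which $f(x)=\frac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle$ and $\mathcal Q\succeq0$ may be singular. Problem (P) is an instance of minimizing $F=f+g$ with $g$ closed and convex.

At iteration $k$, the APG method of Beck and Teboulle [1] minimizes the sum of $g$ and a quadratic model of $f$ around an extrapolated point $y_k$. Jiang, Sun and Toh [11] allowed the model to have a positive definite Hessian $\mathcal H_k$ and its minimizer $x_k$ to be inexact. Their Theorem 2.1 gives $F(x_k)-\min F=O(1/k^2)$ for summable tolerances, and their Theorem 3.1 treats (P) with infeasible iterates. Both theorems require

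$$\mathcal H_k\preceq\mathcal H_{k-1}. \tag{1}$$

To deduce the rate for (P), they also need bounded multipliers. They obtain these from Slater conditions together with an assumption that $\{x_k\}$ is bounded or $\{f(x_k)\}$ is bounded above. Whether the latter always holds is left open in [11, Remark 3.1].

Condition (1) excludes most rules that adapt the metric to the iterates. Bonettini, Porta and Ruggiero [3] obtained the accelerated rate under the weaker condition

$$\mathcal H_k\preceq(1+\eta_k)\mathcal H_{k-1},\qquad \sum\eta_k<\infty, \tag{2}$$

which is familiar from [7]. Inexact versions appear in [4, 14]. Ghanbari and Scheinberg [9] require $\sigma_k\mathcal H_k\preceq\sigma_{k-1}\mathcal H_{k-1}$ for scalars $\sigma_k$ that enter the momentum, and their bound is $O(1/k^2)$ when these scalars stay away from zero. To our knowledge, (2) is the weakest condition available for the algorithm with its usual momentum.

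For a fixed metric, inexact APG methods are studied in [16, 17, 18]. Yang and Lin [19] allow infeasible iterates and give a residual test for polyhedral constraints. A change of metric can also be viewed as a relative error. The methods of [2, 13] accept such errors, but they alter the extrapolation step.

The purpose of this paper is to determine how far (2) can be relaxed without changing the algorithm. We require (2) only of a reference sequence $\{\mathcal B_k\}$, which the algorithm never uses, and we assume

$$\sum_k\frac{\|(\mathcal H_k-\mathcal B_k)(x_k-y_k)\|^2}{\|x_k-y_k\|^2}<\infty, \tag{3}$$

with $0/0=0$. These ratios are of the type introduced by Dennis and Moré [8]. Our results are as follows.

- If both sequences of operators are bounded and uniformly positive definite, and the models majorize $f$, then (3) preserves the $O(1/k^2)$ rate under the tolerances of [11]. In particular, $\|\mathcal H_k-\mathcal H\|=O(k^{-p})$ suffices for every $p>1/2$, whereas it guarantees (2) only for $p>1$.
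- For convex quadratic $f$, BFGS updates of a regularized Hessian satisfy (3) when they start from an operator that dominates it.
- Among bounds $\|\mathcal H_k-\mathcal I\|\le\zeta_k\le1/2$, a dimension-free worst-case $O(1/k^2)$ estimate holds if and only if $\sum\zeta_k^2<\infty$. For $p=1/2$, the objective values can tend to infinity on a fixed problem in the plane.
- If (P) is solvable and has a Slater point, the multipliers are bounded under the remaining hypotheses of [11], and also under ours. This answers the question of [11, Remark 3.1] for such problems.

The main step is a bound on $\sum k^2\|x_k-y_k\|^2$ in terms of quantities that the usual analysis discards. Estimates of this sum are known for exact FISTA with a step strictly below $1/L$; see [12]. Ours needs no such margin, and apart from the uniform bounds it needs no relation between consecutive metrics.

Section 2 treats the general problem and BFGS updates. Section 3 treats (P). Section 4 contains the lower bound and two counterexamples.

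## 2 The inexact APG method with nonmonotone metrics

Let $\mathcal X$ be a finite-dimensional Hilbert space. Let $f:\mathcal X\to\mathbb R$ be convex with a Lipschitz continuous gradient, and let $g$ be proper, closed and convex. Assume that $F=f+g$ has a minimizer $x_*$, and put $F_*=F(x_*)$. We write $\|x\|_{\mathcal H}^2=\langle x,\mathcal Hx\rangle$, and $\partial g(x;\varepsilon)$ for the $\varepsilon$-subdifferential. The method of [11] is the following.

> **Algorithm 1.** Choose $y_1=x_0\in\mathcal X$ and set $t_1=1$. For $k=1,2,\dots$:
>
> **Step 1.** Choose a self-adjoint $\mathcal H_k\succ0$ and compute an approximate minimizer $x_k$ of $q_k+g$, where
> $$l_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle,\qquad q_k(x)=l_k(x)+\tfrac12\|x-y_k\|^2_{\mathcal H_k}.$$
>
> **Step 2.** Set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $\beta_k=(t_k-1)/t_{k+1}$.
>
> **Step 3.** Set $y_{k+1}=x_k+\beta_k(x_k-x_{k-1})$.

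Put $t_0=0$ and $T_k=t_k^2$. For $k\ge1$ we have

$$T_k-T_{k-1}=t_k,\qquad t_k\ge(k+1)/2,\qquad 0<t_k-t_{k-1}\le1,\qquad t_{k+1}\le2t_k.$$

Given tolerances $\epsilon_k,\xi_k\ge0$, let $\hat q_k=q_k+\xi_k/(2T_k)$. The accuracy conditions of [11] are

$$f(x_k)\le\hat q_k(x_k), \tag{4}$$

$$\nabla f(y_k)+\mathcal H_k(x_k-y_k)+\gamma_k=\delta_k,\quad \gamma_k\in\partial g\Big(x_k;\frac{\xi_k}{2T_k}\Big),\quad \|\mathcal H_k^{-1/2}\delta_k\|\le\frac{\epsilon_k}{\sqrt2\,t_k}. \tag{5}$$

We replace (1) by the following assumptions, in which $\alpha>0$, $\kappa\ge1$ and $\eta_k,\zeta_k\ge0$.

**(A1)** $f\le\hat q_k$ on $\mathcal X$.

**(A2)** $\alpha\mathcal I\preceq\mathcal H_k\preceq\kappa\alpha\mathcal I$.

**(A3)** There are self-adjoint operators $\mathcal B_k$ with $\alpha\mathcal I\preceq\mathcal B_k\preceq\kappa\alpha\mathcal I$ such that, with $\mathcal B_0=\mathcal B_1$,
$$\mathcal B_k\preceq(1+\eta_k)\mathcal B_{k-1},\qquad \|(\mathcal H_k-\mathcal B_k)(x_k-y_k)\|\le\alpha\zeta_k\|x_k-y_k\|.$$

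Assumption (A1) is the usual way of ensuring (4). For quadratic $f$ it holds whenever $\mathcal H_k\succeq\mathcal Q$. Throughout this section, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

We will use the vectors

$$h_k=y_k-x_k,\qquad w_k=x_k-x_{k-1},\qquad s_k=\nabla f(y_k)+\gamma_k=\mathcal H_kh_k+\delta_k,$$
$$u_0=x_0-x_*,\qquad u_k=t_kx_k-(t_k-1)x_{k-1}-x_*,\qquad d_k=t_kh_k,$$

and the scalars

$$a_k=T_k\big(\hat q_k(x_k)+g(x_k)-F_*\big),\qquad \omega_k=\hat q_k(x_k)-l_{k+1}(x_k),\qquad a_0=\omega_0=0,$$
$$Z_N=\max_{0\le k\le N}\|u_k\|,\qquad D_N=\sum_{k=1}^N\|d_k\|^2,\qquad S_N=\sum_{k=1}^{N-1}T_k\omega_k,$$
$$\tau=\tfrac12\|u_0\|^2_{\mathcal H_1},\qquad \bar\epsilon_N=\sum_{k=1}^N\epsilon_k,\qquad \bar\xi_N=\sum_{k=1}^N\xi_k,\qquad \Theta_N=\tau+\bar\epsilon_N^2+\bar\xi_N.$$

By (4) and convexity, $a_k\ge T_k(F(x_k)-F_*)\ge0$ and $\omega_k\ge0$. The definitions and Step 3 give

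$$d_k=u_{k-1}-u_k,\qquad T_k(x_k-x_*)=\sum_{j=1}^kt_ju_j,\qquad t_kw_k=u_k-(x_{k-1}-x_*). \tag{6}$$

Hence $\|x_k-x_*\|\le Z_k$, $\|d_k\|\le2Z_k$ and $t_k\|w_k\|\le2Z_k$.

The first lemma is the estimate of [1, 11], with the term $\omega_{k-1}$ retained.

**Lemma 2.1.** *If (4) and (5) hold, then for $k\ge1$,*

$$a_k+\tfrac12\|u_k\|^2_{\mathcal H_k}+T_{k-1}\omega_{k-1}\le a_{k-1}+\tfrac12\|u_{k-1}\|^2_{\mathcal H_k}+\frac{\epsilon_k}{\sqrt2}\|u_k\|_{\mathcal H_k}+\xi_k. \tag{7}$$

*Proof.* The inclusion in (5) shows that, for every $x$,

$$l_k(x)+g(x)-F_*\ge\frac{a_k-\xi_k}{T_k}-\tfrac12\|h_k\|^2_{\mathcal H_k}+\langle s_k,x-x_k\rangle.$$

At $x=x_*$ the left side is nonpositive. At $x=x_{k-1}$, for $k\ge2$, it equals $a_{k-1}/T_{k-1}-\omega_{k-1}$. Add these two inequalities with weights $t_k$ and $T_{k-1}$, omitting the second when $k=1$. This gives

$$a_k+T_{k-1}\omega_{k-1}\le a_{k-1}+\tfrac12\|d_k\|^2_{\mathcal H_k}+\langle\mathcal H_kd_k,u_k\rangle+t_k\langle\delta_k,u_k\rangle+\xi_k.$$

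Now use $u_{k-1}=u_k+d_k$ and the bound on $\delta_k$. $\square$

A single $\omega_k$ need not control $\|h_k\|^2$. The next lemma shows that two consecutive ones do, up to terms that can be handled after summation.

**Lemma 2.2.** *Assume (5), (A1) and (A2) with $\alpha=1$. Let*
$$G_k=\nabla f(y_{k+1})-\nabla f(y_k),\qquad e_k=\mathcal H_kh_k+G_k,\qquad J_k=\langle s_k,w_k\rangle.$$
*Then $\|e_k\|^2\le2\kappa\omega_k$, and for $k\ge2$,*

$$\frac{\beta_k}2\|h_k\|^2\le\beta_k(\omega_k+\omega_{k-1})+J_{k+1}-\beta_kJ_k+\langle e_k+\delta_k,h_{k+1}\rangle+\nu_k, \tag{8}$$

*where $\nu_k=\xi_k/(2T_k)+\xi_{k+1}/(2T_{k+1})$.*

*Proof.* By (A1), the quadratic function $\hat q_k-l_{k+1}$ is nonnegative. Its Hessian is $\mathcal H_k$, and at $x_k$ it has value $\omega_k$ and gradient $-e_k$. Its minimum is therefore $\omega_k-\frac12\langle e_k,\mathcal H_k^{-1}e_k\rangle$, which proves the first claim.

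By the definition of $\omega_k$, and because $\hat q_{k-1}\ge f\ge l_{k+1}$,

$$\omega_k\ge\tfrac12\|h_k\|^2+(l_k-l_{k+1})(x_k),\qquad \omega_{k-1}\ge(l_{k+1}-l_k)(x_{k-1}).$$

Adding these, we get

$$\tfrac12\|h_k\|^2\le\omega_k+\omega_{k-1}+\langle G_k,w_k\rangle. \tag{9}$$

The approximate subgradient inequalities at $x_k$ and $x_{k+1}$ give $\langle\gamma_{k+1}-\gamma_k,w_{k+1}\rangle\ge-\nu_k$. Equivalently,

$$\langle G_k,w_{k+1}\rangle\le\langle s_{k+1}-s_k,w_{k+1}\rangle+\nu_k.$$

Since $w_{k+1}=\beta_kw_k-h_{k+1}$, this becomes

$$\beta_k\langle G_k,w_k\rangle\le J_{k+1}-\beta_kJ_k+\langle s_k+G_k,h_{k+1}\rangle+\nu_k.$$

Finally, $s_k+G_k=e_k+\delta_k$. Multiplying (9) by $\beta_k$ now yields (8). $\square$

**Lemma 2.3.** *If (5), (A1) and (A2) hold for $k\le N$ with $\alpha=1$, then*

$$D_N\le C\,(S_N+Z_N^2+\Theta_N). \tag{10}$$

*Proof.* Since $\|d_k\|\le2Z_N$, we may assume $N\ge3$. Multiply (8) by $t_kt_{k+1}$ and sum over $2\le k\le N-1$. We have $t_kt_{k+1}\beta_k=T_{k-1}\ge T_k/4$, so the left side is at least $D_N/8-Z_N^2$.

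On the right side, the terms containing $\omega$ sum to at most $2S_N$, and those containing $\nu_k$ sum to at most $2\bar\xi_N$. Lemma 2.2 and the bound $t_k\|\delta_k\|\le\sqrt\kappa\,\epsilon_k$ give

$$\sum_{k=2}^{N-1}\langle t_ke_k+t_k\delta_k,d_{k+1}\rangle\le C\big(\sqrt{S_N}+\bar\epsilon_N\big)\sqrt{D_N}.$$

The remaining terms sum to

$$t_{N-1}t_NJ_N-J_2+\sum_{k=3}^{N-1}t_{k-1}(t_k-t_{k-1})J_k.$$

Here $T_k|J_k|\le2Z_N\|t_ks_k\|$ and $\|t_ks_k\|\le\kappa\|d_k\|+\sqrt\kappa\,\epsilon_k$. Since $\sum t_k^{-2}<\infty$, the Cauchy–Schwarz inequality bounds this expression by $CZ_N(\sqrt{D_N}+\bar\epsilon_N)$. Altogether,

$$D_N\le C(S_N+Z_N^2+\Theta_N)+C\big(\sqrt{S_N}+Z_N+\bar\epsilon_N\big)\sqrt{D_N},$$

and Young's inequality gives (10). $\square$

We can now prove the main result.

**Theorem 2.1.** *Suppose that (5) and (A1)–(A3) hold for $k\le N$. Then*

$$t_N^2\big(F(x_N)-F_*\big)+\alpha Z_N^2+\alpha\sum_{k=1}^Nt_k^2\|x_k-y_k\|^2\le C\exp\Big(C\sum_{k=1}^N(\eta_k+\zeta_k^2)\Big)\big(\tau+\bar\epsilon_N^2+\bar\xi_N\big), \tag{11}$$

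*where $C$ depends only on $\kappa$.*

*Proof.* Multiplying the inner product by $\alpha$ divides $\mathcal H_k$ and $\mathcal B_k$ by $\alpha$. It leaves $q_k$, $\tau$, $\eta_k$, $\zeta_k$ and the tolerances unchanged. Thus we may take $\alpha=1$.

Let $E_k=a_k+\frac12\|u_k\|^2_{\mathcal B_k}$. By (6),

$$\|u_{k-1}\|^2_{\mathcal H_k}-\|u_k\|^2_{\mathcal H_k}=\|u_{k-1}\|^2_{\mathcal B_k}-\|u_k\|^2_{\mathcal B_k}+\langle(\mathcal H_k-\mathcal B_k)d_k,u_{k-1}+u_k\rangle.$$

Substituting this into (7) and using (A3), we obtain

$$E_k+T_{k-1}\omega_{k-1}\le(1+\eta_k)E_{k-1}+\zeta_k\|d_k\|Z_k+\sqrt\kappa\,\epsilon_kZ_k+\xi_k. \tag{12}$$

For $j\le N$, put $Y_j=\max_{0\le k\le j}E_k+S_j$. Summing (12) up to each index not exceeding $j$ gives

$$\tfrac12Y_j\le\kappa\tau+\sum_{k=1}^j\eta_kY_{k-1}+\sqrt{D_j}\Big(\sum_{k=1}^j\zeta_k^2Z_k^2\Big)^{1/2}+\sqrt\kappa\,\bar\epsilon_jZ_j+\bar\xi_j.$$

We have $Z_j^2\le2Y_j$, and Lemma 2.3 gives $D_j\le C(Y_j+\Theta_N)$. Young's inequality therefore yields

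$$Y_j\le C\Theta_N+C\sum_{k=1}^j\big(\eta_kY_{k-1}+\zeta_k^2Z_k^2\big). \tag{13}$$

Next, (7) implies $\frac12\|u_k\|^2\le\kappa E_{k-1}+\sqrt\kappa\,\epsilon_k\|u_k\|+\xi_k$. Hence $Z_k^2\le C(Y_{k-1}+\Theta_N)$. Inserting this into (13), we get

$$Y_j+\Theta_N\le C\Theta_N+C\sum_{k=1}^j(\eta_k+\zeta_k^2)(Y_{k-1}+\Theta_N),\qquad 0\le j\le N.$$

By induction, $Y_N+\Theta_N\le C\Theta_N\prod_{k=1}^N\big(1+C(\eta_k+\zeta_k^2)\big)$. By Lemma 2.3, the left side of (11) is at most $C(Y_N+\Theta_N)$. $\square$

**Corollary 2.1.** *Suppose that (5) and (A1)–(A3) hold for all $k$, and that $\sum(\epsilon_k+\xi_k+\eta_k+\zeta_k^2)<\infty$. Then $F(x_k)-F_*=O(1/k^2)$, and $x_k$ converges to a minimizer of $F$.*

*Proof.* The rate follows from (11). For the iterates we use the argument of Jang and Ryu [10] and Boţ, Fadili and Nguyen [5], which Salzo [16] extended to inexact steps.

By (11), $\{Z_k\}$ is bounded and $\sum\zeta_k\|d_k\|<\infty$. Thus (12) shows that $E_k$ converges, for every choice of the minimizer $x_*$. Also $\mathcal B_k$ converges to some $\mathcal B\succ0$, because $\mathcal B_k/\prod_{j\le k}(1+\eta_j)$ is nonincreasing.

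Let $x'$ and $x''$ be cluster points of the bounded sequence $\{x_k\}$. Both are minimizers. Subtracting the two corresponding sequences $E_k$ shows that $\langle t_kx_k-(t_k-1)x_{k-1},\mathcal B(x'-x'')\rangle$ converges. By the averaging identity in (6), $\langle x_k,\mathcal B(x'-x'')\rangle$ also converges. Hence $\|x'-x''\|_{\mathcal B}=0$. $\square$

**Remark 2.1.** Beyond implying (4), assumption (A1) is used only to obtain (10). It can be replaced by the test $f(x_k)\le\hat q_k(x_k)-\sigma\alpha\|h_k\|^2$ at the single point $x_k$, for a fixed $\sigma>0$. Then $\omega_k\ge\sigma\alpha\|h_k\|^2$, so (10) is immediate, with $C$ depending on $\sigma$.

### 2.1 Specialization to BFGS updates

Let $f(x)=\frac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle$ with $\mathcal Q\succeq0$. Choose $\lambda\ge0$ such that $\mathcal B=\mathcal Q+\lambda\mathcal I\succ0$. The vector $\mathcal Bh_k=\nabla f(y_k)-\nabla f(x_k)+\lambda h_k$ is available from gradients. Consider the BFGS update

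$$\mathcal H_{k+1}=\mathcal H_k-\frac{\mathcal H_kh_k\otimes\mathcal H_kh_k}{\langle h_k,\mathcal H_kh_k\rangle}+\frac{\mathcal Bh_k\otimes\mathcal Bh_k}{\langle h_k,\mathcal Bh_k\rangle}, \tag{14}$$

where $(v\otimes v)x=\langle v,x\rangle v$. If $h_k=0$, set $\mathcal H_{k+1}=\mathcal H_k$. The update violates (1) whenever $\mathcal H_kh_k$ and $\mathcal Bh_k$ are not parallel.

**Corollary 2.2.** *If $\mathcal H_1\succeq\mathcal B$, then the operators (14) satisfy (A1)–(A3) with $\mathcal B_k=\mathcal B$, $\eta_k=0$ and $\sum\zeta_k^2<\infty$. Consequently, under (5) with summable $\epsilon_k$ and $\xi_k$, we have $F(x_k)-F_*=O(1/k^2)$ and the iterates converge to a minimizer.*

*Proof.* The following trace argument is standard; see [6, 15]. Put $\mathcal M_k=\mathcal B^{-1/2}\mathcal H_k\mathcal B^{-1/2}$ and $\kappa_0=\|\mathcal M_1\|$. For $h_k\ne0$, let $v$ be the unit vector in the direction of $\mathcal B^{1/2}h_k$. Then

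$$\|x\|^2_{\mathcal M_{k+1}}=\min_{r\in\mathbb R}\|x-rv\|^2_{\mathcal M_k}+\langle x,v\rangle^2.$$

By induction, $\mathcal I\preceq\mathcal M_k\preceq\kappa_0\mathcal I$. This proves (A1) and the uniform bounds in (A2) and (A3). Moreover,

$$\operatorname{tr}\mathcal M_k-\operatorname{tr}\mathcal M_{k+1}=\frac{\langle v,\mathcal M_k(\mathcal M_k-\mathcal I)v\rangle}{\langle v,\mathcal M_kv\rangle}\ge\frac{\|(\mathcal M_k-\mathcal I)v\|^2}{\kappa_0}\ge\frac{\|(\mathcal H_k-\mathcal B)h_k\|^2}{\kappa_0\|\mathcal B\|^2\|h_k\|^2}.$$

The left sides sum to at most $\operatorname{tr}(\mathcal M_1-\mathcal I)$. Now apply Corollary 2.1. $\square$

The constant obtained in this way grows exponentially with $\operatorname{tr}(\mathcal M_1-\mathcal I)$, so it can be very large in high dimension.

## 3 Analysis of the method for (P)

In this section (P) is solvable and has a Slater point, that is, some $\hat x\succ0$ with $\mathcal A(\hat x)=b$. There is then a triple $(x_*,p_*,z_*)$ with $x_*$ optimal,

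$$\nabla f(x_*)=\mathcal A^*p_*+z_*,\qquad z_*\succeq0,\qquad \langle x_*,z_*\rangle=0.$$

By convexity,

$$f(x)\ge f(x_*)+\langle p_*,\mathcal A(x)-b\rangle\qquad\text{for all }x\succeq0. \tag{15}$$

> **Algorithm 2.** Run Algorithm 1 on $\mathcal S^n$, accepting in Step 1 any triple $(x_k,p_k,z_k)$ that satisfies (4) and, with $r_k=\mathcal A(x_k)-b$,
> $$\nabla q_k(x_k)-\mathcal A^*p_k-z_k=\delta_k,\qquad \|\mathcal H_k^{-1/2}\delta_k\|\le\frac{\epsilon_k}{\sqrt2\,t_k},$$
> $$\|r_k\|\le\frac{\mu_k}{T_k},\qquad \langle x_k,z_k\rangle\le\frac{\xi_k}{2T_k},\qquad x_k\succeq0,\qquad z_k\succeq0.$$

These are the conditions (37) of [11], except that we omit the bound imposed there on $|\langle\nabla q_k(x_k),x_k\rangle-\langle b,p_k\rangle|$. We assume that $\sum(\epsilon_k+\xi_k+\mu_k)<\infty$ and that one of the following holds.

**(a)** The operators satisfy (1), as in [11].

**(b)** Assumptions (A1)–(A3) hold with $\sum(\eta_k+\zeta_k^2)<\infty$.

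Below, $K$ denotes a constant that is independent of the iteration index and may change from line to line. Put $\rho_N=\max\{\|p_*\|,\|p_1\|,\dots,\|p_N\|\}$. The next lemma regards Algorithm 2 as Algorithm 1 applied to an exact penalty function.

**Lemma 3.1.** *For every $N\ge1$,*

$$T_N\big(f(x_N)-f(x_*)\big)\le K(1+\rho_N),\qquad \max_{0\le j\le N}\|u_j\|^2_{\mathcal H_N}\le K(1+\rho_N). \tag{16}$$

*Proof.* Fix $\rho\ge\rho_N$. Let $g(x)=\rho\|\mathcal A(x)-b\|$ for $x\succeq0$, and $g(x)=+\infty$ otherwise. By (15), $x_*$ minimizes $f+g$. For $k\le N$, put $\gamma_k=-\mathcal A^*p_k-z_k$. For every $x\succeq0$,

$$\langle\gamma_k,x-x_k\rangle\le-\langle p_k,\mathcal A(x)-b\rangle+\langle p_k,r_k\rangle+\langle z_k,x_k\rangle\le g(x)-g(x_k)+\frac{\xi_k+4\rho\mu_k}{2T_k}.$$

Thus (4) and (5) hold for $k\le N$ with $\xi_k$ replaced by $\xi_k+4\rho\mu_k$. Enlarging $\xi_k$ also preserves (A1). For $\rho=\rho_N$, the corresponding $\Theta_N$ is at most $K(1+\rho_N)$.

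In case (b), (16) follows from Theorem 2.1, whose constant does not depend on $g$. In case (a), put $\mathcal H_0=\mathcal H_1$ and $M=\max_{0\le k\le N}\big(a_k+\frac12\|u_k\|^2_{\mathcal H_k}\big)$. Summing (7) with the enlarged tolerances gives $M\le\tau+\bar\epsilon_N\sqrt M+\bar\xi_N$, so $M\le2\Theta_N$. Since $\mathcal H_N\preceq\mathcal H_j$ for $j\le N$, (16) follows again. $\square$

### 3.1 Boundedness of the multipliers

**Lemma 3.2.** *The sequence $\{p_k\}$ is bounded.*

*Proof.* Choose $\varrho>0$ so small that the compact set

$$U=\{\hat x+\mathcal A^*(\mathcal A\mathcal A^*)^{-1}r:\|r\|\le\varrho\}$$

lies in $\mathcal S^n_+$. Given $k$, choose $x\in U$ with $\langle p_k,\mathcal A(x)-b\rangle=\varrho\|p_k\|$. Then

$$\varrho\|p_k\|-\langle p_k,r_k\rangle=\langle\mathcal A^*p_k,x-x_k\rangle=\langle\nabla f(y_k)-z_k-\mathcal H_kh_k-\delta_k,\,x-x_k\rangle.$$

Using $l_k\le f$, condition (4) and $\langle z_k,x\rangle\ge0$, we can bound the right side by

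$$f(x)-f(x_k)+\tfrac12\|h_k\|^2_{\mathcal H_k}+\frac{\xi_k}{T_k}+\Big(\|h_k\|_{\mathcal H_k}+\frac{\epsilon_k}{t_k}\Big)\|x-x_k\|_{\mathcal H_k}.$$

By (15) and the compactness of $U$, we have $f(x)-f(x_k)\le K$. The operators $\mathcal H_k$ are bounded above in both cases (a) and (b). Hence (6) and (16) give

$$\|h_k\|_{\mathcal H_k}\le\frac{K\sqrt{1+\rho_k}}{t_k},\qquad \|x-x_k\|_{\mathcal H_k}\le K\sqrt{1+\rho_k}.$$

Also $\langle p_k,r_k\rangle\le\rho_k\mu_k/T_k$. It follows that $\|p_k\|\le K_1+K_1\rho_k/t_k$ for a fixed constant $K_1$.

Choose $k_0$ with $t_{k_0}\ge2K_1$. If $k>k_0$ and $\rho_k>\rho_{k-1}$, then $\rho_k=\|p_k\|\le K_1+\rho_k/2$. Therefore $\rho_k\le\max\{\rho_{k_0},2K_1\}$ for all $k$. $\square$

**Theorem 3.1.** *Suppose that (P) is solvable and has a Slater point, that $\sum(\epsilon_k+\xi_k+\mu_k)<\infty$, and that (a) or (b) holds. Then Algorithm 2 has bounded multipliers $p_k$, and*

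$$-\frac{4\|p_*\|\mu_k}{(k+1)^2}\le f(x_k)-f(x_*)\le\frac K{(k+1)^2}.$$

*In case (b), $x_k$ converges to an optimal solution of (P).*

*Proof.* The lower bound follows from (15), and the upper bound from Lemmas 3.1 and 3.2. In case (b), apply Corollary 2.1 to the penalty function with $\rho=\sup_N\rho_N$. The limit of $x_k$ is feasible because $r_k\to0$, and it is optimal because $f(x_k)\to f(x_*)$. $\square$

By Corollary 2.2, case (b) includes convex quadratic SDPs with the updates (14) and $\mathcal H_1\succeq\mathcal B$.

## 4 Examples

### 4.1 Example 1: a matching lower bound

We show that the exponential dependence on $\sum\zeta_k^2$ in (11) is unavoidable. A perturbation of the metric lets a large step in one coordinate push the other coordinates. We choose $g$ so that these pushes accumulate and later produce larger steps.

For a convex $\phi:\mathbb R\to\mathbb R$ and numbers $\pi_k$, which we call impulses, consider

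$$x_0=y_1=0,\qquad x_k=\operatorname{prox}_\phi(y_k+\pi_k/t_k), \tag{17}$$

with $y_{k+1}$ given by Step 3. Take $x_*=0$ in the definition of $u_k$. Then (17) is equivalent to

$$u_k=u_{k-1}+\pi_k-t_ks_k,\qquad T_kx_k=\sum_{i=1}^kt_iu_i,\qquad s_k\in\partial\phi(x_k). \tag{18}$$

We also have $t_k(y_k-x_{k-1})=u_{k-1}-x_{k-1}$.

**Lemma 4.1.** *Let $j\ge8$. Let $\pi_1,\dots,\pi_{j-1}\ge0$ have sum $\Pi>0$, and let $\pi_k=0$ for $k\ge j$. After setting some of the impulses to zero, one can find a convex piecewise linear $\phi\ge0$ with $\phi(0)=0$ such that (17) satisfies*

$$t_j|y_j-x_j|\ge\Pi/64,\qquad \phi(x_j)=|y_j-x_j|^2.$$

*Proof.* Put $\ell=j-1$, so that $t_\ell\ge4$. Call an index $k$ *early* if $T_{k-1}\le T_\ell/16$.

*Case 1: the early impulses sum to at most $\Pi/2$.* Keep all impulses, and define the trajectory up to $\ell$ by (18) with $s_k=0$. Then $u_k$ is nondecreasing, so $0\le x_1\le\dots\le x_\ell$. Moreover,

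$$t_j(y_j-x_\ell)=u_\ell-x_\ell=\sum_{k=1}^\ell\pi_k\frac{T_{k-1}}{T_\ell}\ge\frac\Pi{32}.$$

Let $\sigma=(y_j-x_\ell)/2$ and $\phi(x)=\sigma\max\{x-x_\ell,0\}$. Then $0\in\partial\phi(x_k)$ for $k\le\ell$, and $x_j=x_\ell+\sigma$. Both conclusions follow.

*Case 2: the early impulses have sum $\Pi'>\Pi/2$.* Set the other impulses to zero. For $0\le i<\ell$, let

$$M_i=\sum_{k=i+1}^\ell\pi_k(T_\ell-T_{k-1}),\qquad V_i=\sum_{k=i+1}^\ell t_k(T_\ell-T_{k-1}).$$

Let $\theta=\max_iM_i/V_i>0$, attained at $i_0$. Since $M_{i_0}>0$, some $k>i_0$ is early, so $T_{i_0}\le T_\ell/16$. We have

$$M_0\ge\tfrac{15}{16}\Pi'T_\ell,\qquad V_0=\tfrac12\Big(T_\ell^2+\sum_{k=1}^\ell t_k^2\Big)\le\tfrac12T_\ell^2\Big(1+\frac1{t_\ell}\Big)\le\tfrac58T_\ell^2.$$

Thus $\theta\ge3\Pi'/(2T_\ell)$.

Now set $\pi_k=s_k=0$ for $k\le i_0$, and $s_k=\theta$ for $i_0<k\le\ell$. Then (18) gives $T_\ell x_\ell=M_{i_0}-\theta V_{i_0}=0$. For $i_0<k<\ell$, it also gives

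$$T_kx_k+(T_\ell-T_k)u_k=\theta V_k-M_k\ge0.$$

At a first index with $x_k<0$ we would have $u_k<0$, contradicting this inequality. Hence $x_k\ge0$ for $k\le\ell$. Finally,

$$-t_jy_j=-u_\ell\ge\theta(T_\ell-T_{i_0})-\Pi'\ge\tfrac{13}{32}\Pi'\ge\frac\Pi{32}.$$

Let $\sigma=-y_j/2$ and $\phi(x)=\max\{\theta x,-\sigma x\}$. Then $s_k\in\partial\phi(x_k)$ for $k\le\ell$, and $x_j=-\sigma$. Both conclusions follow again. $\square$

Given $\zeta_1,\dots,\zeta_N\in[0,1/2]$, let $W_N$ be the supremum of $t_N^2(F(x_N)-F_*)$ over all runs of Algorithm 1, in any dimension, such that:

- $\nabla f$ is Lipschitz continuous with modulus $1/2$, and $\|x_0-x_*\|\le1$;
- $\|\mathcal H_k-\mathcal I\|\le\zeta_k$ for $k\le N$;
- all subproblems are solved exactly.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ such that, for every $N\ge8$ and all $\zeta_1,\dots,\zeta_N\in[0,1/2]$,*

$$c_0\exp\Big(c_0\sum_{k=1}^N\zeta_k^2\Big)\le W_N\le C_0\exp\Big(C_0\sum_{k=1}^N\zeta_k^2\Big).$$

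*In particular, for an infinite sequence in $[0,1/2]$, $\sup_NW_N<\infty$ if and only if $\sum\zeta_k^2<\infty$.*

*Proof.* The upper bound is Theorem 2.1 with $\mathcal B_k=\mathcal I$, $\alpha=1/2$, $\kappa=3$, and $2\zeta_k$ in place of $\zeta_k$.

For the lower bound, take $\mathcal X=\mathbb R^N$ and $f=0$. Let $\Lambda=128^2$. Starting from the left, cut from $\{8,\dots,N-1\}$ consecutive blocks $I_1,\dots,I_M$, ending each block as soon as its sum of $\zeta_k^2$ reaches $\Lambda$. Each block has sum at most $\Lambda+1/4$, and the remainder has sum less than $\Lambda$. Hence

$$\sum_{k=1}^N\zeta_k^2\le2+(M+1)(\Lambda+1), \tag{19}$$

where $M=0$ is allowed. Put $I_{M+1}=\{N\}$.

For $r\le M$, let $v^r$ be the nonnegative unit vector supported on $I_r$ with entries proportional to $\zeta_k$. Let $v^{M+1}$ be the last coordinate vector. Put $R_r=2^{r-1}/64$, and define vector impulses by

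$$\pi_1=v^1,\qquad \pi_k=\zeta_kR_rv^r_k\,v^{r+1}\quad(k\in I_r,\ r\le M),$$

with all other impulses equal to zero.

Each coordinate $j\in I_r$ receives all its impulses before step $j$, and their sum is at least $64R_rv^r_j$. For $r=1$ this is immediate. For $r>1$ it follows from $\sum_{k\in I_{r-1}}\zeta_kv^{r-1}_k\ge\sqrt\Lambda=128$.

Apply Lemma 4.1 in each coordinate $j$ with a positive sum, obtaining $\phi_j$. Take $\phi_j=0$ in the other coordinates. Let $g$ be the separable sum of the $\phi_j$, and let $\pi'_k$ be the impulses that remain, so that $\|\pi_k'\|\le\|\pi_k\|$. The trajectory $x_k=\operatorname{prox}_g(y_k+\pi'_k/t_k)$ satisfies

$$t_k\|h_k\|\ge R_rv^r_k\quad(k\in I_r),\qquad T_Ng(x_N)\ge R_{M+1}^2=4^M/64^2. \tag{20}$$

It remains to realize this trajectory as an exact run of Algorithm 1. Since $\beta_1=0$, the initial point enters only through $y_1$. We can therefore replace the first impulse by the initial point $x_0=\pi'_1$, of norm at most one, and take $\mathcal H_1=\mathcal I$.

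For $k\ge2$, (20) gives $\|\pi'_k\|/t_k\le\zeta_k\|h_k\|$. Hence there is a symmetric $\mathcal E_k$ with $\mathcal E_kh_k=\pi'_k/t_k$ and $\|\mathcal E_k\|\le\zeta_k$, namely a suitable multiple of a reflection. With $\mathcal H_k=\mathcal I+\mathcal E_k$ we have $\mathcal H_kh_k\in\partial g(x_k)$, so $x_k$ solves the subproblem exactly. Since $g\ge0=g(0)$, the lower bound follows from (19) and (20). $\square$

Theorem 4.1 concerns the worst operators within the given bounds, and its dimension grows with $N$. It does not say that each individual sequence violating (3) fails. The next example shows that failure also occurs on a fixed problem.

### 4.2 Example 2: divergence in the plane

Let $\mathcal X=\mathbb R^2$, identified with $\mathbb C$, and let $f=0$ and $g(x)=|x|$. We construct an exact run with

$$\|\mathcal H_k-\mathcal I\|=O(k^{-1/2}),\qquad \|\mathcal H_k-\mathcal H_{k-1}\|=O(k^{-1}),\qquad F(x_k)=k\ \text{ for large }k. \tag{21}$$

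Let $\chi(s)=se^{2i\sqrt s}$, and put $x_k=\chi(k)$ for large $k$. We have

$$\chi'(s)=(1+i\sqrt s)e^{2i\sqrt s},\qquad \chi''(s)=\Big(-1+\frac{3i}{2\sqrt s}\Big)e^{2i\sqrt s},\qquad \chi^{(4)}(s)=O(1/s).$$

Also $t_k-t_{k-1}=\frac12+O(1/k)$, so $1-\beta_{k-1}=3/k+O(k^{-2}\log k)$. Taylor expansion in

$$h_k=-(x_k-2x_{k-1}+x_{k-2})-(1-\beta_{k-1})(x_{k-1}-x_{k-2})$$

gives

$$h_k=\Big(1-\frac{11i}{2\sqrt k}+O(1/k)\Big)\frac{x_k}{|x_k|}. \tag{22}$$

Choose $k_0\ge5$ so large that, with $x_k=\chi(k)$ for $k\ge k_0-2$, we have $\langle h_k,x_k\rangle>0$ for all $k\ge k_0$, and $x_{k_0-2}$ and $x_{k_0-1}$ are linearly independent over $\mathbb R$.

We choose the earlier points backwards so that $\langle h_k,x_k\rangle>0$ for every $k\ge1$. For $k=k_0-1,\dots,4$, this inequality confines $x_{k-2}$ to an open half-plane. Choose $x_{k-2}$ there, linearly independent of $x_{k-1}$. The inequalities for $k=3$ and $k=2$ confine $x_1$ to two open half-planes with independent normals. Choose $x_1\ne0$ in both, and set $x_0=2x_1$.

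Now put $s_k=x_k/|x_k|$ and write $h_k=(\lambda_k+i\theta_k)s_k$, where $\lambda_k>0$. In the orthonormal basis $(s_k,is_k)$, define

$$\mathcal H_k^{-1}=\begin{pmatrix}\lambda_k&\theta_k\\ \theta_k&(1+\theta_k^2)/\lambda_k\end{pmatrix}\succ0.$$

Then $\mathcal H_kh_k=s_k\in\partial g(x_k)$, so all steps are exact. By (22),

$$\mathcal H_k=\mathcal I+\frac{11}{2\sqrt k}\mathcal R_k+O(1/k),$$

where $\mathcal R_k$ is the reflection that exchanges $s_k$ and $is_k$. Since $\|\mathcal R_k-\mathcal R_{k-1}\|=O(k^{-1/2})$, (21) follows.

Taking $\mathcal B_k=\mathcal I$ shows that $\zeta_k=O(k^{-1/2})$ is insufficient in Corollary 2.1. Taking $\mathcal B_k=\mathcal H_k$ shows that $\eta_k=O(1/k)$ is insufficient too.

### 4.3 Example 3: failure without a Slater point

Consider (P) on $\mathcal S^2$ with $f(x)=x_{22}$, $\mathcal A(x)=(x_{11},x_{12})$ and $b=0$. The map $\mathcal A$ is surjective, and $(x_*,p_*,z_*)=(0,0,\operatorname{diag}(0,1))$ is a KKT point. There is no Slater point.

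Let $\{\mu_k\}$ be any positive sequence, and choose $0<\theta_k\le\min\{1,\mu_k/(2T_k)\}$. Take $\mathcal H_k=\mathcal I$, $x_0=\operatorname{diag}(0,1)$ and

$$x_k=\begin{pmatrix}\theta_k^2&\theta_k\\ \theta_k&1\end{pmatrix},\qquad z_k=\begin{pmatrix}\theta_k^{-2}&-\theta_k^{-1}\\ -\theta_k^{-1}&1\end{pmatrix}.$$

Both matrices are positive semidefinite, $\langle x_k,z_k\rangle=0$, and $\|r_k\|\le\mu_k/T_k$. The $(2,2)$ entry of $\nabla q_k(x_k)-z_k$ is zero, so this matrix equals $\mathcal A^*p_k$ for some $p_k$.

All conditions of Algorithm 2 therefore hold with $\epsilon_k=\xi_k=0$. The additional bound in [11, (37)] also holds for a suitable constant, because $b=0$ and the iterates are bounded. Yet $f(x_k)-f(x_*)=1$ for every $k$. Thus the Slater condition cannot be dropped from Theorem 3.1, however small the positive tolerances $\mu_k$ are.
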